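# Error bounds for polynomial constraints under cone continuity, and limits to their improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cone-Continuity Property (CCP) of Andreani, Martínez, Ramos, and Silva implies Abadie's constraint qualification. We ask how far this implication can be strengthened to a local error bound, dist$^N\le C\cdot$(constraint violation), when the constraints are polynomials of degree at most $d$. For $d=2$ we prove that CCP gives $N=1$, without convexity. For $d\ge3$ the worst-case order lies between $(d-1)d^s$ and $\binom{s}{\lfloor s/2\rfloor}d^{s+1}$, where $s$ is the codimension of the linearized cone. The upper bound does not depend on the number of variables or constraints. If $d$ is odd and the equality gradients have rank $s$, the worst-case order is exactly $d^{s+1}$. The quadratic result fails under AGP-regularity, and the independence of the dimension fails under Abadie's condition. Finally, the Hölder exponent with which the cone is continuous can be exponentially small in the dimension, even for quadratic constraints.

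**Keywords:** Constrained optimization, Constraint qualifications, Cone continuity, Error bounds, Łojasiewicz exponent.

## 1 Introduction

This paper concerns the problem

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and the components of $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are polynomials. Let $\Omega$ be the feasible set, let $x^*\in\Omega$, and let $J(x^*)$ index the inequalities active at $x^*$. Put

$$K(x)=\Big\{\sum_{i=1}^m\lambda_i\nabla h_i(x)+\sum_{j\in J(x^*)}\mu_j\nabla g_j(x):\ \lambda_i\in\mathbb R,\ \mu_j\ge0\Big\}.$$

The *Cone-Continuity Property* (CCP) holds at $x^*$ if $\limsup_{x\to x^*}K(x)\subset K(x^*)$. Andreani, Martínez, Ramos, and Silva [4] introduced it and proved that it is the weakest condition under which the Approximate KKT (AKKT) condition implies KKT for every objective. They also placed it strictly between the Constant Positive Generator (CPG) condition and Abadie's constraint qualification. Stronger sequential optimality conditions later led to qualifications weaker than CCP, among them AGP-regularity [5] and AL-regularity [1].

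These results describe limit points. An algorithm, however, stops at a point where the violation

$$r(x)=\max\{0,\ |h_1(x)|,\dots,|h_m(x)|,\ g_1(x),\dots,g_p(x)\}$$

is merely small, and one would like to know how far such a point is from $\Omega$.

**Definition 1.1.** An *error bound of order* $N\ge1$ holds at $x^*$ if there is $C>0$ such that $\operatorname{dist}(x,\Omega)^N\le C\,r(x)$ for all $x$ near $x^*$.

Order one is the usual error bound property. It implies Abadie's condition, and it governs the boundedness of the multipliers in a safeguarded augmented Lagrangian method [2]. It follows from the Constant Rank of the Subspace Component (CRSC) condition [3] and from a relaxation of it [6]. It does not follow from CPG [3], and hence not from CCP. For convex quadratic inequalities, W. Li [10] derived it from Abadie's condition at all feasible points.

Every polynomial system has an error bound of some order. For degree at most $d$, Li, Mordukhovich, and Pham [9] obtained the order $d(6d-3)^{n+p-1}$, and Basu and Mohammad-Nezhad [7] obtained $d^{O(n^2)}$. At an isolated feasible point, Kollár [8] obtained $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$. The order $d^n$ does occur [8, Example 1], so without a qualification the exponential dependence on $n$ cannot be avoided.

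Our question is: which order does CCP guarantee? The answer involves the subspace

$$S=K(x^*)\cap(-K(x^*)),\qquad s=\dim S.$$

Equivalently, $s$ is the codimension of the linearized cone $K(x^*)^\circ$. It counts the independent equalities, explicit or implicit, of the linearized constraints. For $d\ge2$ define

$$D(d,s)=\max_{0\le i\le s}\binom si d^{\,i+1}(d-1)^{s-i}\ \le\ \binom{s}{\lfloor s/2\rfloor}d^{\,s+1}, \tag{1.2}$$

and let $d'$ be the largest odd integer not exceeding $d$.

For constraints of degree at most two, we will prove that CCP gives order one. For degree at most $d$ it gives order $D(d,s)$, whatever $n$, $m$, and $p$ may be. Thus $s$ plays a role similar to that of the singularity degree in Sturm's bound for linear matrix inequalities [12]. When $d\ge3$, no order below $d'd^s$ is valid in general. The two bounds agree if $d$ is odd and $s\le1$. If $d$ is odd and the equality gradients span $S$, the exact answer is $d^{s+1}$ for every $s$.

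We will also show that the implication from AKKT to KKT has no comparable quantitative form. The Hölder exponent of $K$ at $x^*$ can be exponentially small in $n$, for quadratic constraints and also for two inequalities of degree at most seven with $s=0$.

Section 2 fixes the notation and proves three lemmas. Section 3 contains the upper and lower bounds. Section 4 examines what survives when CCP is weakened, and Section 5 treats the modulus of continuity of $K$. Section 6 collects the conclusions.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $a^+=\max\{a,0\}$, and $a^-=\max\{-a,0\}$. The letters $C$ and $\kappa$ denote positive constants that may depend on the constraints and may change from line to line.

We take $x^*=0$ and discard the inactive inequalities. This changes neither $r$ nor $\operatorname{dist}(\cdot,\Omega)$ near $0$. Let $c_1,\dots,c_q$ list the functions $h_i$, $-h_i$, and the active $g_j$. We may assume $q\ge 1$. Then

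$$\Omega=\{x:\ c_j(x)\le0\ \ \forall j\},\qquad r=\max_jc_j^+,\qquad K(x)=\operatorname{cone}\{\nabla c_j(x)\}.$$

After an orthogonal change of variables, $x=(y,z)\in\mathbb R^s\times\mathbb R^{n-s}$ and

$$S=\mathbb R^s\times\{0\},\qquad K(0)=\mathbb R^s\times\mathcal C,$$

where $\mathcal C$ is a pointed polyhedral cone. Pointedness implies that

$$E=\{e\in\mathbb R^{n-s}:\ \langle w,e\rangle<0\ \text{ for all } w\in\mathcal C\setminus\{0\}\}$$

is open and nonempty. If $s=n$, the gradients positively span $\mathbb R^n$ and $r(x)\ge\kappa\|x\|$ near $0$. All our upper bounds are then immediate, so we assume $s<n$ in their proofs.

The first lemma will be used to verify CCP in examples. Its argument is that of [4, Lemma 2.1].

**Lemma 2.1.** *Suppose that, for $x$ near $0$,*
$$K(x)\subset\operatorname{span}\{a_i(x)\}+\operatorname{cone}\{b_l(x)\},$$
*where the finitely many vectors $a_i(x)$ and $b_l(x)$ are continuous at $0$. If the $a_i(0)$ are linearly independent vectors of $S$ and each $b_l(0)$ lies in $K(0)\setminus S$, then CCP holds at $0$.*

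*Proof.* Suppose that $\sum\alpha_ia_i(0)+\sum\beta_lb_l(0)=0$ with $\beta\ge0$. The $z$-components and the pointedness of $\mathcal C$ give $\beta=0$, and then $\alpha=0$. Consequently, if $x^\nu\to0$ and $\omega^\nu\in K(x^\nu)$ converges, the coefficients representing $\omega^\nu$ are bounded. Along a subsequence they converge, so the limit of $\omega^\nu$ lies in $K(0)$. □

The second lemma is an elementary estimate of Remez type. It says that a positive algebraic function cannot be very small on a whole cube.

**Lemma 2.2.** *Let $R_1,\dots,R_k$ be nonzero real polynomials of degree at most $D$ in $(\pi,\tau)\in\mathbb R^{n'}\times\mathbb R$. There is $\kappa>0$ with the following property. Let $t,\varepsilon\in(0,1]$ and let $Q=\pi_0+t[0,1]^{n'}\subset[-1,1]^{n'}$. If, for each $\pi\in Q$, some $R_i(\pi,\cdot)$ vanishes at a point of $(0,\varepsilon]$, then $\varepsilon\ge\kappa t^D$.*

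*Proof.* Write $R_i=\tau^{m_i}\big(A_i(\pi)+\tau B_i(\pi,\tau)\big)$ with $A_i\not\equiv0$. The hypothesis gives $\min_i|A_i|\le C\varepsilon$ on $Q$.

The leading homogeneous part of $\xi\mapsto A_i(\pi_0+t\xi)$ is $t^{\deg A_i}$ times that of $A_i$. Hence the coefficient vector of this polynomial has norm at least $\kappa t^D$, uniformly in $\pi_0$.

Now consider $k$-tuples $(p_1,\dots,p_k)$ of polynomials of degree at most $D$ with unit coefficient vectors. On this compact set the function
$$(p_1,\dots,p_k)\mapsto\max_{\xi\in[0,1]^{n'}}\min_i|p_i(\xi)|$$
is continuous and positive, so it has a positive minimum. Therefore $\max_Q\min_i|A_i|\ge\kappa t^D$, and the conclusion follows. □

The third lemma bounds the degree of a value function in which only $y$ is optimized. The use of boxes and the count of critical points follow Kollár [8], whose Corollary 14 contains the numbers in (1.2). What matters here is that the number of parameters does not enter the bound.

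We use the two-homogeneous Bézout theorem [11]. It states that $a+b$ equations of bidegrees $(d_i,e_i)$ on $\mathbb P^a\times\mathbb P^b$ have no more isolated solutions than the coefficient of $A^aB^b$ in $\prod_i(d_iA+e_iB)$.

**Lemma 2.3.** *Let the $c_j$ have degree at most $d$, where $d\ge2$, and let $s<n$. For $\pi=(a,b,z)\in\mathbb R^s\times\mathbb R^s\times\mathbb R^{n-s}$ with $a<b$ componentwise, put*
$$\psi(\pi)=\min_{a\le y\le b}\ \max_j c_j(y,z).$$
*There are finitely many nonzero real polynomials $R_i(\pi,\tau)$, of degree at most $D(d,s)$, such that $\prod_iR_i(\pi,\psi(\pi))=0$ for all such $\pi$.*

*Proof.* We first replace $c_j$ by $\tilde c_j=c_j+\alpha_j+\langle\beta_j,y\rangle$, and denote the resulting value function by $\tilde\psi$.

Fix $F\subset\{1,\dots,s\}$ and $J\subset\{1,\dots,q\}$, with $\ell=|F|$, $k=|J|$, and $1\le k\le\ell+1$. Let $w$ collect the $n-\ell$ coordinates of $x$ other than $y_F$. Let $X\subset\mathbb C^{n+1}\times\mathbb P^{k-1}$ be the set of $(x,\tau,[\lambda])$ such that

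$$\tilde c_j(x)=\tau\quad(j\in J),\qquad\sum_{j\in J}\lambda_j\nabla_{y_F}\tilde c_j(x)=0. \tag{2.1}$$

For fixed $(x,\tau,[\lambda])$ these are $k+\ell$ independent affine conditions on $(\alpha,\beta)$, because $\lambda\ne0$. By the theorem on fibre dimensions,
$$\dim X\le(n+k)-(k+\ell)=n-\ell$$
for all $(\alpha,\beta)$ outside a proper algebraic set. There are arbitrarily small real $(\alpha,\beta)$ for which this holds for all $F$ and $J$. Fix one.

The Zariski closure of the image of $X$ in the space $\mathbb C^{n-\ell+1}$ of $(w,\tau)$ has the form $Y\cup Y'$. Here $Y$ is a hypersurface or is empty, and $\dim Y'<n-\ell$. Outside a subset of dimension less than $n-\ell$, the points of $Y$ have finite nonempty fibres in $X$. A general line misses that subset and $Y'$, and meets $Y$ in $\deg Y$ distinct points.

Substitute a parametrization of this line into (2.1). We obtain a system on $\mathbb C^{\ell+1}\times\mathbb P^{k-1}$ with finitely many solutions, at least $\deg Y$ in number. It has $k$ equations of bidegree at most $(d,0)$ and $\ell$ equations of bidegree at most $(d-1,1)$. Bézout's theorem gives

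$$\deg Y\le\binom{\ell}{k-1}d^k(d-1)^{\ell-k+1}\le D(d,s).$$

Taking the real or imaginary part of an equation of $Y$, we get a nonzero real polynomial $R_{F,J}(w,\tau)$ of degree at most $D(d,s)$ that vanishes on the real points of $Y$. If $Y$ is empty we take $R_{F,J}=1$.

Now let $y$ attain $\tilde\psi(\pi)$, and let $F=\{i:a_i<y_i<b_i\}$. By first-order optimality, $0$ is a convex combination of the vectors $\nabla_{y_F}\tilde c_j(y,z)$ for which $\tilde c_j(y,z)=\tilde\psi(\pi)$. By Carathéodory's theorem at most $|F|+1$ of them are needed. Thus (2.1) holds for some $J$, with $\tau=\tilde\psi(\pi)$.

In this solution $w$ consists of $z$ and of one endpoint $a_i$ or $b_i$ for each $i\notin F$, so it is a subvector of $\pi$. Let the $R_i$ be the polynomials $R_{F,J}$, for all choices of $F$, $J$, and endpoints. The projection of each $Y'$ to the $w$-space lies in a proper algebraic set. Hence $\prod_iR_i(\pi,\tilde\psi(\pi))=0$ for a dense set of $\pi$, and by continuity for all $\pi$.

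Finally let $(\alpha,\beta)\to0$. The number of polynomials and their degree bound stay fixed. Normalize their coefficient vectors and pass to a subsequence along which all of them converge. The limits are nonzero and, since $\tilde\psi\to\psi$ pointwise, they have the required property. □

## 3 Cone Continuity and Error Bounds

### 3.1 Quadratic constraints

**Theorem 3.1.** *If the constraints have degree at most two and CCP holds at $x^*$, then an error bound of order one holds at $x^*$.*

*Moreover, near $x^*$ the set $\Omega$ is described by $s$ of the constraints, taken as equalities, together with the active inequalities whose gradients at $x^*$ are not in $S$. This description satisfies the Mangasarian-Fromovitz condition at $x^*$.*

*Proof.* Let $J_0=\{j:\nabla c_j(0)\in S\}$, and let $J_+$ contain the other indices. Since $\mathcal C$ is pointed, a nonnegative combination of the $\nabla c_j(0)$ that lies in $S$ involves only indices of $J_0$. So the gradients indexed by $J_0$ positively span $S$. It follows that there are $\lambda_j>0$, $j\in J_0$, with $\sum_{J_0}\lambda_j\nabla c_j(0)=0$. If $s\ge1$, it also follows that

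$$\max_{j\in J_0}\langle\nabla_yc_j(x),\sigma\rangle\ge\kappa\|\sigma\|\qquad\text{for all }\sigma\in\mathbb R^s\text{ and } x \text{ near }0. \tag{3.1}$$

Choose $B\subset J_0$ whose gradients at $0$ form a basis of $S$. Near $0$, the set $M=\{c_B=0\}$ is a smooth graph $y=\varphi(z)$ with $\varphi(0)=0$ and $\varphi'(0)=0$. The main task is to show that every $c_j$ with $j\in J_0$ vanishes on $M$.

*Step 1: common nonascent directions.* Fix $e\in E$. We claim that for each $x$ near $0$ there is $\sigma\in\mathbb R^s$ such that

$$\langle\nabla c_j(x),(\sigma,e)\rangle\le0\quad\text{for all }j. \tag{3.2}$$

Otherwise Farkas' lemma provides $x^\nu\to0$ and unit vectors $(0,w^\nu)\in K(x^\nu)$ with $\langle w^\nu,e\rangle>0$. By CCP, a limit point $w$ of $w^\nu$ is a unit vector of $\mathcal C$. It satisfies $\langle w,e\rangle\ge0$, contrary to $e\in E$.

By (3.1), the solutions of (3.2) are uniformly bounded for $x$ near $0$. Choose a basis $e^1,\dots,e^{n-s}$ of $\mathbb R^{n-s}$ contained in $E$. Let $U$ be an open neighborhood of $0$ on which solvability and boundedness hold for each $e^i$, and on which $\partial_yc_B$ is invertible.

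*Step 2: a subspace that contains these directions.* The function $\sum_{J_0}\lambda_jc_j$ has degree at most two, and its gradient vanishes at $0$. Hence

$$\sum_{j\in J_0}\lambda_j\nabla c_j(x)=Hx \tag{3.3}$$

for a symmetric matrix $H$. Put $W=\ker H$ and
$$T(x)=\{v:\langle\nabla c_j(x),v\rangle=0\ \text{ for all } j\in J_0\}.$$

Let $x\in W\cap U$. By (3.3) and $\lambda_j>0$, every vector $(\sigma,e^i)$ that satisfies (3.2) lies in $T(x)$. Since $\partial_yc_B(x)$ is invertible, there is exactly one such vector, which we call $v^i$. These $n-s$ vectors are independent, so

$$T(x)=\operatorname{span}\{v^i\}=\ker c_B'(x)\qquad(x\in W\cap U). \tag{3.4}$$

Take any $u\in\mathbb R^n$ and $t_\nu\downarrow0$. Let $v^{i,\nu}=(\sigma^\nu,e^i)$ satisfy (3.2) at $x+t_\nu u$. This sequence is bounded and its limit points satisfy (3.2) at $x$, so $v^{i,\nu}\to v^i$. From (3.2) and (3.3),

$$t_\nu\langle Hu,v^{i,\nu}\rangle=\langle H(x+t_\nu u),v^{i,\nu}\rangle\le0.$$

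Therefore $\langle Hu,v^i\rangle\le0$ for every $u$, which means that $Hv^i=0$. We have proved that $T(x)\subset W$ for all $x\in W\cap U$.

*Step 3: the constraints in $J_0$ vanish on $M$.* By Step 2, the restriction of $c_B$ to $W\cap U$ has constant rank $\dim W-(n-s)$. Its zero set $W\cap M$ is therefore, near $0$, a submanifold of dimension $n-s$. It is contained in $M$, which has the same dimension, so $M\subset W$ near $0$.

By (3.4), the tangent space of $M$ at each $x$ near $0$ is $T(x)$. Thus each $c_j$ with $j\in J_0$ is constant, and hence zero, on $M$ near $0$.

*Step 4: the error bound.* For $x=(y,z)$ near $0$ put $\hat x=(\varphi(z),z)$. For $j\in J_0$, Step 3 gives
$$c_j(x)=\langle\nabla_yc_j(0),\,y-\varphi(z)\rangle+o(1)\,\|y-\varphi(z)\|\qquad\text{as }x\to0.$$
By (3.1), $\|x-\hat x\|\le Cr(x)$. (This is trivial if $s=0$.) Consequently $r(\hat x)\le Cr(x)$, and $\Omega\subset M$ near $0$.

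Fix $e\in E$. For $j\in J_+$ we have $\nabla_zc_j(0)\in\mathcal C\setminus\{0\}$. So the derivative of $z\mapsto c_j(\varphi(z),z)$ in the direction $e$ is at most $-\kappa$ near $0$. With $t=r(\hat x)/\kappa$, the point $(\varphi(z+te),z+te)$ is feasible and lies within $Cr(x)$ of $x$. This proves the error bound.

Locally $\Omega=\{c_B=0,\ c_j\le0\ (j\in J_+)\}$, and $(0,e)$ is a Mangasarian-Fromovitz direction for this description. □

The theorem does not come from a collapse of CCP to CRSC or CPG in degree two.

**Example 3.1** (CCP does not imply CPG for quadratic constraints). At the origin of $\mathbb R^3$, with variables $(y,z_1,z_2)$, consider

$$g_1=y-yz_1,\qquad g_2=y^2-g_1,\qquad g_3=z_1+z_2^2 .$$

Here $K(0)=\mathbb R\times\mathbb R_+\times\{0\}$, and

$$\nabla g_2=\Big(\frac{2y}{1-z_1}-1\Big)\nabla g_1+\frac{2y^2}{1-z_1}\,(0,1,0).$$

Lemma 2.1 applies with $a_1=\nabla g_1$, $b_1=(0,1,0)$, and $b_2=\nabla g_3$, so CCP holds. CPG [4, Definition 1.1] would place $K(x)$ in the span of $\nabla g_3(x)$ and one other gradient. But the three gradients are independent when $yz_2\neq0$. Hence CPG fails, and so does the stronger CRSC.

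### 3.2 Constraints of higher degree

Let $P=\frac12\sum_j(c_j^+)^2$ be the quadratic penalty. Since $\nabla P(x)\in K(x)$, CCP implies

$$\limsup_{x\to x^*}\ \mathbb R_+\nabla P(x)\subset K(x^*). \tag{3.5}$$

This is in essence the AL-regularity of [1], and it is all that we need in this subsection. It provides an open set of directions in $z$ along which $P$ does not increase, as long as $y$ may be adjusted.

**Lemma 3.2.** *Assume (3.5). There are $e\in\mathbb R^{n-s}$ and $\delta>0$ such that, whenever $\|(y,z)\|\le\delta$, $0\le t\le\delta$, and $v\in e+[0,1]^{n-s}$,*
$$\min_{\|y'-y\|\le t}P(y',z+tv)\le P(y,z).$$

*Proof.* Let $e$ be a multiple of a vector of $E$, so large that $\langle w,v\rangle\le-\|w\|$ for all $w\in\mathcal C$ and $v\in e+[0,1]^{n-s}$. Every unit vector $(\omega_y,\omega_z)\in K(0)$ then satisfies $\langle\omega_z,v\rangle-\|\omega_y\|\le-1$. It follows that

$$\langle\nabla_zP(x),v\rangle\le\|\nabla_yP(x)\| \tag{3.6}$$

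for all $x$ near $0$ and all these $v$. Indeed, a sequence of counterexamples tending to $0$ would give, after normalizing $\nabla P$ and using (3.5), a unit vector of $K(0)$ and a vector $v$ with $\langle\omega_z,v\rangle\ge\|\omega_y\|$.

Choose $\delta$ so that all points considered lie in an open set on which (3.6) holds. Denote the minimum in the statement by $V(t)$. This function is continuous. Let $y'$ attain $V(t)$, and let $u=\nabla_yP/\|\nabla_yP\|$ at $(y',z+tv)$, with $u=0$ if $\nabla_yP$ vanishes there. As $\eta\downarrow0$,

$$V(t+\eta)\le P\big(y'-\eta u,\ z+(t+\eta)v\big)=V(t)+\eta\big(\langle\nabla_zP,v\rangle-\|\nabla_yP\|\big)+o(\eta).$$

By (3.6) the upper right Dini derivative of $V$ is nonpositive. Hence $V(t)\le V(0)=P(y,z)$. □

**Theorem 3.3.** *Let the constraints have degree at most $d$, where $d\ge2$, and assume that CCP, or only (3.5), holds at $x^*$.*

*(i) An error bound of order $D(d,s)$ holds at $x^*$.*

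*(ii) If the vectors $\nabla h_i(x^*)$ span $S$, an error bound of order $d^{s+1}$ holds at $x^*$.*

*Proof.* (i) Take $e$ from Lemma 3.2. Let $x=(y,z)\notin\Omega$ be near $0$, and put
$$t=\operatorname{dist}(x,\Omega)/\Gamma,\qquad\Gamma=1+\sqrt n\,(2+\|e\|).$$
Let $Q$ be the cube of side $t$ formed by the points $\pi=(a,b,z')$ with

$$a_i\in[y_i-2t,\,y_i-t],\qquad b_i\in[y_i+t,\,y_i+2t],\qquad z'\in z+te+t[0,1]^{n-s}.$$

Let $\pi\in Q$. Every point of the box $[a,b]\times\{z'\}$ is at distance less than $\Gamma t$ from $x$. So the box contains no feasible point, and $\psi(\pi)>0$.

On the other hand, $[a,b]$ contains the ball of radius $t$ about $y$. By Lemma 3.2 the box contains a point where $P$ is at most $P(x)$. Therefore

$$0<\psi(\pi)\le\sqrt{2P(x)}\le\sqrt q\;r(x)\qquad\text{for all }\pi\in Q.$$

Lemmas 2.3 and 2.2 give $\sqrt q\,r(x)\ge\kappa\,t^{D(d,s)}$, with $\kappa$ independent of $x$.

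(ii) Number the equalities so that $\nabla h_1(0),\dots,\nabla h_s(0)$ form a basis of $S$. Near $0$ their common zero set is a smooth graph $y=\varphi(z)$. The point $\hat x=(\varphi(z),z)$ associated with $x=(y,z)$ satisfies

$$\|x-\hat x\|\le Cr(x),\qquad r(\hat x)\le Cr(x). \tag{3.7}$$

It is therefore enough to prove the bound for points of this graph.

For each $j$, the variety $\{h_1=\dots=h_s=0,\ c_j=\tau\}\subset\mathbb C^{n+1}$ is smooth at the origin, with local coordinates $z$. By Bézout's theorem, its component through the origin has degree at most $d^{s+1}$. The closure of the projection of this component to the $(z,\tau)$-space is a hypersurface of no larger degree. So there is a nonzero real polynomial $R_j$ of degree at most $d^{s+1}$ such that
$$R_j\big(z,c_j(\varphi(z),z)\big)=0\quad\text{for } z \text{ near } 0.$$

Let $x\notin\Omega$ lie on the graph. Put $t=\operatorname{dist}(x,\Omega)/\Gamma'$ and $Q=z+te+t[0,1]^{n-s}$. Since $\varphi$ is locally Lipschitz, a large constant $\Gamma'$ ensures that $(\varphi(z'),z')\notin\Omega$ for all $z'\in Q$. For each such $z'$, Lemma 3.2 gives $y'$ with $\|y'-y\|\le t$ and $r(y',z')\le\sqrt q\,r(x)$. Applying (3.7) at $(y',z')$, we get
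$$0<\max_jc_j(\varphi(z'),z')\le Cr(x)\qquad\text{for all }z'\in Q.$$
Lemma 2.2 now gives $r(x)\ge\kappa\,t^{d^{s+1}}$. □

### 3.3 Lower bounds

The constructions below use the classical chain of powers [8, Example 1]. Further constraints are needed to obtain CCP, and they must be slack enough not to improve the error bound. The idea of opening a narrow feasible region with cubic terms comes from the example in [3] that separates CPG from the error bound.

**Theorem 3.4.** *Let $d\ge3$ and $s\ge0$. There are constraints of degree at most $d$ in $s+2$ variables that satisfy CCP at the origin, have $\dim S=s$, and admit no error bound of order less than $d'd^s$ there. If $d$ is odd, they can be chosen so that the equality gradients span $S$.*

*Proof.* Use the variables $y_1,\dots,y_s,z_1,z_2$, with the convention $y_{s+1}=0$. Consider

$$\begin{aligned}&z_1-z_2^2\le0,\qquad z_2\le0,\qquad y_i+z_2^3\le0\quad(1\le i\le s),\\ &z_1^{d'}-y_1\le0,\qquad y_i^d-y_{i+1}\le0\quad(1\le i\le s).\end{aligned} \tag{3.8}$$

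Then $K(0)=\mathbb R^s\times\mathbb R_+^2$. Since $d'$ is odd,
$$K(x)\subset\mathbb R^s\times\operatorname{cone}\{(1,0),\,(0,1),\,(1,-2z_2)\}.$$
By Lemma 2.1, CCP holds.

At a feasible point, the second line of (3.8) gives successively $y_s\le0,\dots,y_1\le0$, and $z_1\le0$. For $0<t<1$, define $x(t)$ by
$$z_1=t,\qquad z_2=-\sqrt t,\qquad y_i=t^{d'd^{\,i-1}}\quad(1\le i\le s).$$
The first line of (3.8) holds at $x(t)$, because $y_i\le t^3\le t^{3/2}$. In the second line only the last inequality is violated. Hence
$$r(x(t))=t^{d'd^s},\qquad\operatorname{dist}(x(t),\Omega)\ge t.$$
Since $x(t)\to0$ as $t\downarrow0$, the first assertion follows.

For odd $d$, write $y_0=z_1$ and consider instead
$$y_i-y_{i-1}^d=0\quad(1\le i\le s),\qquad y_s^d\le0,\qquad z_1-z_2^2\le0.$$
Now $K(0)=\mathbb R^s\times\mathbb R_+\times\{0\}$, and the equality gradients span $S$. Modulo the equality gradients at $x$, the gradient of $y_s^d$ is $d^{s+1}(y_0\cdots y_s)^{d-1}\nabla z_1$. The coefficient is nonnegative, so Lemma 2.1 gives CCP.

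Again $z_1\le0$ on $\Omega$. The point with $z_1=t$ and $z_2=\sqrt t$ that satisfies the equalities has violation $t^{d^{s+1}}$, and its distance to $\Omega$ is at least $t$. □

*Remark 1.* Take $s=0$ in (3.8), and replace $z_1^{d'}$ by a strictly increasing $C^\infty$ function of $z_1$ that vanishes to infinite order at $0$. CCP still holds, and there is no error bound of any order. Smoothness alone is therefore not enough in Theorem 3.3.

Exponential growth in $s$ persists if the qualification is required at every feasible point.

**Example 3.2** (CCP at all feasible points does not prevent exponential order). Let $d\ge3$ be odd and $k\ge1$. In the variables $y,v\in\mathbb R^k$ and $z\in\mathbb R$, consider

$$v_1=z^3,\qquad v_{i+1}=v_i^d,\quad y_{i+1}=y_i^d\quad(1\le i<k),$$
$$-z\le0,\qquad -y_1\le0,\qquad y_1-2z^3\le0,\qquad y_k^d-v_k^d\le0 .$$

At the origin $S$ is the $(y,v)$-space, so $s=2k$. Modulo the equality gradients and $\nabla y_1$, each inequality gradient is a nonnegative multiple of $-\nabla z$. Thus CCP, and even CPG, holds at the origin.

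The equalities define a surface with coordinates $(y_1,z)$, on which $\Omega=\{0\le y_1\le z^3\}$. At a feasible point other than the origin we have $z>0$. At most one inequality is active there, and its differential on the surface is nonzero. So the active gradients are linearly independent.

The point of the surface with $z^3=t$ and $y_1=2t$ has violation $(2^{d^k}-1)t^{d^k}$. Its distance to $\Omega$ is at least $t/\sqrt2$, because $y_1\le v_1$ on $\Omega$. Hence no order below $d^{s/2}$ is valid.

These bounds determine which powers of the violation can serve as exact penalties.

**Corollary 3.5.** *Let $x^*$ be a local minimizer of (1.1) at which CCP holds, and let $N$ be an order supplied by Theorem 3.1 or Theorem 3.3. Then $x^*$ is a local minimizer of $f+\rho\,r^{1/N}$ for all large $\rho$.*

*For every $d\ge3$ and $s\ge0$ there is such a problem, with linear $f$, for which $x^*$ is not a local minimizer of $f+\rho\,r^\gamma$ for any $\rho>0$ and any $\gamma>1/(d'd^s)$.*

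*Proof.* For $x$ near $x^*$, let $\bar x$ be a nearest feasible point. Then
$$f(x)\ge f(\bar x)-C\|x-\bar x\|\ge f(x^*)-Cr(x)^{1/N}.$$
For the second assertion take (3.8) with $f=-z_1$. At $x(t)$ the penalized function equals $-t+\rho\,t^{\gamma d'd^s}$, which is negative for small $t$. □

In particular, for quadratic constraints CCP makes the ordinary $\ell_\infty$ penalty locally exact. It also supplies the error bound under which [2] obtains bounded augmented Lagrangian multipliers.

## 4 Relations with weaker constraint qualifications

We now show that Theorem 3.1 does not extend to AGP-regularity, and that Theorem 3.3 does not extend to Abadie's condition.

### 4.1 Error bounds and AGP-regularity

Let
$$\Omega(x)=\{x':\ \langle\nabla h_i(x),x'-x\rangle=0,\ \ \langle\nabla g_j(x),x'-x\rangle\le g_j(x)^-\ \ \forall i,j\}.$$
Following [5], the point $x^*$ is *AGP-regular* if the outer limit of the normal cones $N_{\Omega(x)}(x+\epsilon)$, as $(x,\epsilon)\to(x^*,0)$, is contained in $K(x^*)$. CCP implies AGP-regularity. Taking $\epsilon=0$ shows that AGP-regularity implies (3.5), so Theorem 3.3 applies under this condition.

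**Example 4.1** (AGP-regular quadratic constraints may have exponential order). Let $k\ge1$. Use the variables $y\in\mathbb R^k$ and $u,z\in\mathbb R$, with $y_{k+1}=0$, and consider

$$-z\le0,\qquad g_*:=(1-z)u-z^2\le0,$$
$$z^2\pm y_i-u\le0,\qquad y_i^2-y_{i+1}\le0\qquad(1\le i\le k).$$

At the origin $K(0)=\{\omega:\omega_z\le0\}$, so $s=k+1$.

To verify AGP-regularity, let $v(x)$ be the vector with components $0$, $2z$, and $1$ in the variables $y$, $u$, and $z$. Its inner product with each constraint gradient other than $\nabla g_*$ is nonpositive. For $|z|\le1/2$ we have $u=(g_*+z^2)/(1-z)\ge-2g_*^-$, and so
$$\langle\nabla g_*(x),v(x)\rangle=-u-2z^2\le2g_*(x)^- .$$

A vector $\omega\in N_{\Omega(x)}(x+\epsilon)$ has the form $\sum\mu_j\nabla g_j(x)$ with $\mu\ge0$, and complementarity gives $\sum\mu_jg_j(x)^-=\langle\omega,\epsilon\rangle$. Thus $\langle\omega,v(x)\rangle\le2\langle\omega,\epsilon\rangle$. Every limit of such vectors as $(x,\epsilon)\to0$ therefore has a nonpositive $z$-component, and lies in $K(0)$.

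The inequalities $y_i^2\le y_{i+1}$ force $y=0$ on $\Omega$. For small $t>0$ take
$$y_i=t^{2^{i-1}},\qquad z=t^{1/3},\qquad u=\frac{z^2}{1-z}.$$
Then $g_*=0$ and $u-z^2=t/(1-z)\ge|y_i|$. The only violated constraint is $y_k^2\le0$. Hence $r=t^{2^k}$, while the distance to $\Omega$ is at least $t$. No order below $2^{s-1}$ is valid.

### 4.2 Error bounds and Abadie's constraint qualification

Abadie's condition requires the tangent cone of $\Omega$ at $x^*$ to equal the linearized cone.

**Example 4.2** (Abadie's condition gives no order independent of the dimension). Let $k\ge1$. In the $n=k+2$ variables $u\in\mathbb R^k$ and $z_1,z_2\in\mathbb R$, consider

$$z_1^2-u_1\le0,\qquad u_i^2-u_{i+1}\le0\quad(1\le i<k), \tag{4.1}$$
$$z_1u_k\le0,\qquad z_1-z_2^2\le0 .$$

The inequalities (4.1) imply $u_k\ge z_1^{2^k}$. Therefore $\Omega$ is the convex set described by (4.1) and $z_1\le0$. This second description has linearly independent gradients, so the tangent cone at the origin is $\{u\ge0,\ z_1\le0\}$. That is also the linearized cone of the original system. Thus Abadie's condition holds and $s=0$.

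The point with $z_1=t$, $z_2=\sqrt t$, and $u_i=t^{2^i}$ has violation $t^{2^k+1}$ and distance at least $t$ from $\Omega$. Hence no order below $2^{n-2}+1$ is valid, although $d=2$ and $s=0$.

## 5 The modulus of cone continuity

Define
$$\theta(\delta)=\sup\{\operatorname{dist}(\omega,K(x^*)):\ \omega\in K(x),\ \|\omega\|\le1,\ \|x-x^*\|\le\delta\}.$$
CCP says exactly that $\theta(\delta)\to0$ as $\delta\downarrow0$. If $\omega\in K(x)$ and $\|\nabla f(x)+\omega\|\le\varepsilon$, the triangle inequality gives

$$\operatorname{dist}(-\nabla f(x^*),K(x^*))\le\varepsilon+\|\nabla f(x)-\nabla f(x^*)\|+\|\omega\|\,\theta(\|x-x^*\|).$$

This is the quantitative form of the implication from AKKT to KKT in [4, Theorem 3.1]. The objectives $f=-\langle\omega,\cdot\rangle$ show that $\theta$ cannot be replaced by a smaller nondecreasing function.

After Section 3 one might expect $\theta(\delta)=O(\delta)$ for quadratic constraints, and in general a Hölder exponent that depends only on $d$ and $s$. Both statements are false.

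**Theorem 5.1.** *For every $k\ge1$ there is a system of each of the following kinds that satisfies CCP at the origin and has $\theta(\delta)\ge\kappa\,\delta^{1/2^k}$ for all small $\delta>0$:*

*(i) two inequalities, of degrees one and seven, in $k+2$ variables, with $s=0$;*

*(ii) constraints of degree at most two in at most $19k+15$ variables.*

*Proof.* For $u=(u_0,\dots,u_k)$, write $u_{k+1}=u_0^2$ and
$$a(u)=u_0^6+\sum_{i=1}^k(u_i^2-u_0u_{i+1})^2 .$$
This polynomial is positive for $u\ne0$. We claim that

$$u_0^4u_1^2+|u_0^5u_1|=o(a(u))\qquad\text{as }u\to0. \tag{5.1}$$

It is enough to consider $0<|u_0|\le1$. Put $\xi_i=u_i/u_0$ and $\sigma=\big(\sum_{i=1}^k(\xi_i^2-\xi_{i+1})^2\big)^{1/2}$. The left side of (5.1), divided by $a(u)$, equals

$$(\xi_1^2+|\xi_1|)\,\frac{u_0^2}{u_0^2+\sigma^2}. \tag{5.2}$$

Moreover $\xi_{k+1}=u_0$ and $\xi_i^2\le|\xi_{i+1}|+\sigma$. Along a sequence $u\to0$ with $\sigma\to0$, backward induction gives $\xi_1\to0$, so (5.2) tends to zero. In general, backward induction gives $|\xi_i|\le1+\sigma$. Along a sequence with $\sigma$ bounded away from zero, (5.2) is therefore at most $2u_0^2(1+\sigma)^2/\sigma^2$, which also tends to zero. This proves (5.1).

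We will use the curve

$$u_0=t^{2^k},\qquad u_i=t^{2^k+2^{i-1}}\quad(1\le i\le k),\qquad t\downarrow0. \tag{5.3}$$

On it $a(u)=u_0^6$ and $u_1/u_0=t$, and $\|u\|\le2t^{2^k}$ for small $t$.

(i) In the variables $(z,u)$ take
$$g_1=z,\qquad g_2=z^3+z\,a(u)+u_0^5u_1^2 .$$
Then $K(0)=\mathbb R_+\nabla z$ and $\partial_zg_2=3z^2+a$. The polynomial $a$ is a sum of squares of polynomials whose gradients vanish at $0$. Hence $\|\nabla a\|\le C\|u\|\sqrt a$ near $0$, and
$$\|z\nabla a\|\le C\|u\|(z^2+a).$$
Together with (5.1), this shows that $\nabla g_2/\partial_zg_2\to\nabla z$ at the origin. By Lemma 2.1, CCP holds.

At $z=0$ on the curve (5.3),
$$\nabla g_2/\partial_zg_2=(1,-5t^2,-2t,0,\dots,0).$$
Thus $\theta(2t^{2^k})\ge t$ for small $t$.

(ii) Write $a(u)z_1+u_0^5u_1z_2$ as a sum of $3k+2$ terms of the form $\gamma\,z_l\,u_{i_1}\cdots u_{i_j}$, with $\gamma\in\mathbb R$, $j\le6$, and indices $i_1,\dots,i_j$ between $0$ and $k$. For each term introduce its own variables $v_1,\dots,v_j$ and the equalities
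$$v_1=u_{i_1}z_l,\qquad v_2=u_{i_2}v_1,\qquad\dots,\qquad v_j=u_{i_j}v_{j-1}.$$
Add the equalities $u_0=\dots=u_k=0$. Impose two linear inequalities: $z_1\le0$ and $g_2\le0$, where $g_2$ is the sum of $\gamma v_j$ over all terms, with $v_j$ the last variable of the term. There are at most $(k+3)+6(3k+2)=19k+15$ variables.

At the origin the equality gradients form a basis of the $(u,v)$-space, and $K(0)$ is the sum of that space and $\mathbb R_+\nabla z_1$. At any point $x$, modulo the equality gradients,
$$\nabla g_2\equiv a(u)\nabla z_1+u_0^5u_1\nabla z_2 .$$
By (5.1) and Lemma 2.1, CCP holds. When $v=0$, $z=0$, and $u$ lies on the curve (5.3), the cone $K(x)$ contains $\nabla z_1+t\nabla z_2$. Hence $\theta(2t^{2^k})\ge t/2$ for small $t$. □

## 6 Concluding remarks

The table gives the worst-case order of the error bound for constraints of degree at most $d$ whose linearized cone has codimension $s$. The numbers of variables and constraints are unrestricted.

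| Condition at $x^*$ | $d=2$ | $d\ge3$ |
|---|---|---|
| CRSC (known, [3]) | $1$ | $1$ |
| CCP | $1$ | between $d'd^s$ and $D(d,s)$ |
| CCP, with equality gradients spanning $S$ | $1$ | at most $d^{s+1}$, with equality for odd $d$ |
| AGP-regularity | between $2^{s-1}$ and $D(2,s)$ | between $d'd^s$ and $D(d,s)$ |
| Abadie | unbounded, already for $s=0$ | unbounded, already for $s=0$ |

Thus the conclusion of [4, Theorem 4.4] can be raised from Abadie's condition to the usual error bound for quadratic constraints, but not for cubic ones. In higher degree CCP removes the dimension from the order of the error bound. It does not remove the dimension from its own modulus of continuity.

For $d\ge3$ the upper and lower bounds under CCP differ by a factor of at most $\frac43\binom{s}{\lfloor s/2\rfloor}$. We have not closed this gap when $d$ is even, or when $s\ge2$ and the equality gradients do not span $S$. Our proofs also give no effective value for the constant in the error bound.
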